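\documentclass[12pt]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\step}[1]{\par\medskip\noindent\emph{#1.}\ }

\begin{document}

\title{The Cost of Each Scheduled Gain in Integrator Chains with a
Time-Varying Structure}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider strict feedback systems obtained by interpolating finitely many
chains of $n$ integrators, and ask how the control amplitude needed for a set
point change in unit time depends on where the chains differ. The gains are
known and lie in a fixed positive interval, the interpolation weights are
measured and have $s$ derivatives bounded by one, and every deterministic
causal controller is allowed. Suppose that the chains differ, by a fixed
margin, in $k-1$ gains, which cut them into blocks of at least two integrators
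(with neighboring blocks of comparable length if $s\geq1$). We determine the
least amplitude up to a factor $C^{kn}$. Up to such a factor, a fixed chain
needs $n^n$. For $s=0$, one scheduled gain at position $i$ raises this to
$n^ni^{2(n-i)}$, which is $(n^3/\log^2n)^n$ at the worst position. If there are
at least two blocks, all of length proportional to $n$, the excess over $n^n$
is at most exponential exactly when $s$ is at least of order $n/\log n$. If the
weights are known in advance, $C^{kn}n^n$ suffices without any smoothness.
\end{abstract}

\section{Introduction}

Backstepping \cite{KKK} builds a controller for a strict feedback system by
repeatedly differentiating virtual controls. Ord\'o\~nez and Passino \cite{OP}
extended it to systems with a time-varying structure, in which several strict
feedback ``pieces'' are interpolated according to a measured scheduling
variable. Their design for a plant of order $n$ assumes $n-1$ bounded
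derivatives of this variable, and it bounds the transient error. It does not
say how much control amplitude the interpolation makes necessary, or how much
is saved by having so many derivatives.

Control effort has mostly been studied for a fixed time-invariant plant. The
papers \cite{S,SY} give the growth of the least control as the horizon shrinks.
Peaking under fast feedback is analyzed in \cite{SK}, and its optimal order is
found in \cite{QW}. In these results the order of the plant is held fixed.
Lower bounds that are exponential in the order are known for learning to
control an unknown linear plant \cite{CH,T}. For scheduled plants, \cite{Bl}
gives conditions under which measuring the schedule does not help to stabilize,
but it does not estimate the amplitude.

In this paper we ask what it costs for the pieces to disagree in a given
equation, and we answer for pieces that are chains of integrators. Under the
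spacing assumptions of Section \ref{sec:effort}, a scheduled gain multiplies
the speed required of every integrator between it and the input by a factor of
order $(L/\lambda)^2$. Here $L$ is the number of integrators that the gain
drives before the next scheduled gain or the output, and $\lambda\in[1,L]$ is
an explicit measure of how well the schedule can be predicted. A single such
gain can nearly cube the control effort, although the plant is known and the
schedule is measured. We also show that these factors are due to causality. We
are not aware of earlier bounds that resolve the dependence of the effort on
the number and positions of the scheduled gains.

The mechanism is as follows. A long chain with a limited input acts as a dead
time. The $L$ integrators that it drives tolerate a dead time of only $L^{-2}$
times their settling time, because a polynomial of degree $L$ cannot be
extrapolated further with bounded amplification. A smooth schedule permits a
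larger amplification. This is a time domain relative of the sensitivity
trade-offs in \cite{SBG}. Our controller combines backstepping with filtered
estimation of a lumped disturbance, an idea used for example in \cite{ZR}. The
polynomial inequalities that we use are classical \cite{BE}.

\section{Least Control Effort}
\label{sec:effort}

Consider the systems of \cite{OP} whose pieces have constant gains and no
drift,
\begin{equation}\label{plant}
 \dot x_i=\sum_{j=1}^Rv_j\,c_i^j\,x_{i+1},\qquad i=1,\dots,n,\qquad x_{n+1}=u,
\end{equation}
where $B^{-1}\leq c_i^j\leq B$ for some $B\geq2$. We take the interpolation
weights themselves as the scheduling variable, so that $v(t)$ lies in the
simplex $\Delta=\{v\in\mathbb R^R:v_j\geq0,\ \sum_jv_j=1\}$.

The gain in equation $i<n$ is called \emph{scheduled} if $c_i^j$ depends on
$j$. Let $i_1<\dots<i_{k-1}$ be the positions of these gains, and put $i_0=0$,
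$i_k=n$ and $L_r=i_r-i_{r-1}$. A constant scaling of $x_2,\dots,x_{n+1}$ makes
the gains at all positions other than $i_1,\dots,i_k$ equal to one. It changes
$u$ by a factor between $B^{-n}$ and $B^n$, which does not affect our results,
so we assume it done. With $y_r=x_{i_{r-1}+1}$ and
$\psi_r=\sum_jv_jc_{i_r}^j$, the plant is a cascade of $k$ blocks,
\begin{equation}\label{blocks}
 y_r^{(L_r)}=\psi_r\,y_{r+1},\qquad r=1,\dots,k,\qquad y_{k+1}=u.
\end{equation}
We assume throughout that
\begin{equation}\label{ass}
 L_r\geq2\quad(r\leq k),\qquad
 \max_jc_{i_r}^j-\min_jc_{i_r}^j\geq B^{-1}\quad(r<k).
\end{equation}
The scheduled gains need not vary independently; two pieces are enough.

Let $\mathcal V_0$ be the set of measurable schedules $v:[0,\infty)\to\Delta$.
For an integer $s\geq1$, let $\mathcal V_s$ consist of those with $v^{(s-1)}$
Lipschitz and $\sum_j|v_j^{(a)}|\leq1$ almost everywhere for $1\leq a\leq s$.
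When $s\geq1$ we also assume, for some $\Gamma\geq1$, that
\begin{equation}\label{comp}
 \Gamma^{-1}\leq L_{r+1}/L_r\leq\Gamma\qquad(r<k).
\end{equation}
When $s=0$ we do not require \eqref{comp}, and we set $\Gamma=1$.

The plant starts at rest, at $x(0)=[1,0,\dots,0]^\top$. A \emph{causal
controller} is a map $v\mapsto u$ such that schedules which agree on $[0,t]$
give inputs which agree almost everywhere on $[0,t]$. It may depend on the
pieces. Every well posed deterministic feedback that uses the past of $x$, $v$
and their derivatives defines such a map, and this includes adaptive laws. The
controller is \emph{admissible} if $x$ and $u$ are bounded uniformly over
$\mathcal V_s$ and
\begin{equation}\label{spec}
 |x_1(t)|\leq\tfrac12\qquad\text{for all }t\geq1\text{ and }v\in\mathcal V_s.
\end{equation}
The \emph{least effort} $U_s$ is the infimum of
$\sup_{v\in\mathcal V_s}\|u\|_\infty$ over admissible causal controllers.

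\subsection{Control Effort Theorem}

Define time scales by $T_1=1$ and, for $r=1,\dots,k$,
\begin{equation}\label{scales}
 \lambda_r=\min\Big\{L_r,\ 1+s\log\frac{eL_r}{T_r}\Big\},\qquad
 T_{r+1}=T_r\Big(\frac{\lambda_r}{L_r}\Big)^2.
\end{equation}
Thus $1\leq\lambda_r\leq L_r$ and $T_r\leq1$, and $\lambda_r=1$ when $s=0$. We
write $\bar n=\sum_{r=1}^krL_r$, so that $n\leq\bar n\leq kn$.

\begin{theorem}\label{main}
Let $s\geq0$, and consider system \eqref{plant} under \eqref{ass} and, if
$s\geq1$, under \eqref{comp}. There is a constant $C$, depending only on $B$
and $\Gamma$, such that
\begin{equation}\label{law}
 C^{-\bar n}\,U_s^*\leq U_s\leq C^{\bar n}\,U_s^*,\qquad
 U_s^*=n^n\prod_{r=1}^{k-1}\Big(\frac{L_r}{\lambda_r}\Big)^{2(n-i_r)}.
\end{equation}
\end{theorem}

\begin{proof}
The product in \eqref{law} equals $\prod_rT_r^{-L_r}$. By concavity of the
logarithm, $\sum_r(L_r/n)\log(2^{-r}n/L_r)\leq0$, and hence
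$2^{-\bar n}n^n\leq\prod_rL_r^{L_r}\leq n^n$. It therefore suffices to prove
\eqref{law} with $\prod_{r=1}^k(L_r/T_r)^{L_r}$ in place of $U_s^*$. Steps 1--3
construct a controller, and Steps 4--6 give the lower bound. All constants
depend only on $B$ and $\Gamma$. We write $\mathsf C_\nu$ for the Chebyshev
polynomial of degree $\nu$, and $J$ for integration from $0$.

\step{Step 1: An extrapolating filter}
Let $\ell,m\geq2$ be integers and $0<\tau\leq H$. As in the usual construction
of cutoff functions \cite[Sec.~1.3]{H}, let $\kappa$ be the convolution of $2m$
uniform probability densities on $[0,\tau/(2m)]$. It is of class $C^m$ and is
supported in $[0,\tau]$. Placing each derivative on a different factor gives
$\|\kappa^{(j)}\|_1\leq(4m/\tau)^j$ for $j\leq m$. For $a=0,\dots,\ell-1$ put
\[
 \theta_a=H\sin^2\frac{\pi a}{2(\ell-1)},\qquad
 p_a(t)=\prod_{b\neq a}\frac{t+\theta_b}{\theta_b-\theta_a},\qquad
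 P(t)=\sum_{a=0}^{\ell-1}(\kappa p_a)(t-\theta_a).
\]
Then $P$ is of class $C^m$ and is supported in $[0,2H]$. If $q$ is a polynomial
of degree less than $\ell$, Lagrange interpolation gives
$\sum_ap_a(t)q(t+\theta_a)=q(0)$, and so $\int Pq=q(0)$.

Each $(-1)^ap_a$ has nonnegative coefficients. Since
$\mathsf C_{\ell-1}(1-2\theta_a/H)=(-1)^a$, their sum is
$S(t)=\mathsf C_{\ell-1}(1+2t/H)$, which is at most $\exp(2\ell\sqrt{t/H})$ for
$t\geq0$. For $0\leq t\leq\tau$ we thus have
$\sum_a|p_a^{(j)}(t)|\leq S^{(j)}(\tau)\leq j!\,\tau^{-j}S(2\tau)$. Leibniz's
rule yields
\begin{equation}\label{Pbound}
 \|P^{(j)}\|_1\leq M(5m/\tau)^j\quad(0\leq j\leq m),\qquad
 M=\exp\big(3\ell\sqrt{\tau/H}\big).
\end{equation}
For a signal $d$ on $[0,\infty)$, extended by zero, we have
$J^\ell(d-P*d)=G*d$, where
\[
 G(t)=\frac1{(\ell-1)!}\Big(t^{\ell-1}-\int_0^tP(t')(t-t')^{\ell-1}dt'\Big),
 \qquad t\geq0.
\]
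The identity $\int Pq=q(0)$ shows that $G(t)=0$ for $t\geq2H$. Therefore
\begin{equation}\label{Gbound}
 \|G\|_1\leq2M(2H)^\ell/\ell!\leq M(8H/\ell)^\ell.
\end{equation}

\step{Step 2: A smooth approximate inverse of the gain}
Let $\epsilon>0$ be a small constant. Put $L_{k+1}=L_k$,
$\tau_r=\epsilon^{2r}T_{r+1}$ for $0\leq r\leq k$, and
$H_r=\epsilon\tau_{r-1}$. For $1\leq r\leq k$, let $\kappa_r,P_r,G_r,M_r$ be
given by Step 1 with $(\ell,m,\tau,H)=(L_r,L_{r+1},\tau_r,H_r)$. We have
$\tau_r/H_r=\epsilon(\lambda_r/L_r)^2$ and
$\lambda_r\leq\Gamma\min(L_r,L_{r+1})$, so for small $\epsilon$
\begin{equation}\label{Mbound}
 M_r=\exp(3\sqrt\epsilon\,\lambda_r)\leq2^{\min(L_r,L_{r+1})}.
\end{equation}
Set $\gamma=1/(2B^2)$. We construct $g_r$, depending causally on $v$, with
\begin{equation}\label{gbound}
 \|g_r^{(j)}\|_\infty\leq2B(5L_{r+1}/\tau_r)^j\quad(0\leq j\leq L_{r+1}),
 \qquad M_r\|1-\psi_rg_r\|_\infty\leq1-\gamma.
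\end{equation}
If $s=0$, take $g_r=1/B$. Then $|1-\psi_rg_r|\leq1-2\gamma$ and
$M_r=e^{3\sqrt\epsilon}$, so \eqref{gbound} holds for small $\epsilon$.

If $s\geq1$, let $q_{t'}$ be the Taylor polynomial of degree $s-1$ of $\psi_r$
at time $\max(t',0)$, and put
\[
 g_r(t)=\int_{t-\tau_r}^t\frac{\kappa_r(t-t')}{q_{t'}(t)}\,dt'.
\]
The first $s$ derivatives of $\psi_r$ are bounded by $B$. Hence
$|q_{t'}|\geq1/(2B)$ on the complex disc of radius $1/(4B^2)$ about
$\max(t',0)$. For small $\epsilon$ this radius exceeds $2\tau_r$, and Cauchy's
estimate bounds the $j$th derivative of $1/q_{t'}$ in the integral by
$2Bj!\,\tau_r^{-j}$. Leibniz's rule gives the first part of \eqref{gbound}.

Taylor's theorem gives
$|1-\psi_rg_r|\leq2B^2\tau_r^s/s!\leq2B^2(e\tau_r/s)^s$. Let $X=eL_r/T_r$, so
that $\lambda_r\leq2s\log X$. Using $\tau_r\leq\epsilon^2T_r\lambda_r/L_r$, we
obtain for small $\epsilon$
\[
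 \frac{e\tau_r}s\leq2e^2\epsilon^2\,\frac{\log X}X\leq15\epsilon^2X^{-1/2},
 \qquad M_r\leq X^{6\sqrt\epsilon\,s}\leq X^{s/2}.
\]
Thus $M_r\|1-\psi_rg_r\|_\infty\leq2B^2(15\epsilon^2)^s\leq\frac12$, which
proves \eqref{gbound}.

\step{Step 3: Backstepping through the blocks}
Let $\kappa_0$ be the density of Step 1 with $m=L_1$ and $\tau=1$, and let
$\alpha_0=1-J\kappa_0$. This reference vanishes for $t\geq1$, and
$\|\alpha_0^{(L_1)}\|_\infty\leq\|\kappa_0^{(L_1)}\|_1\leq(4L_1)^{L_1}$. Write
$\Pi_rd=P_r*d$. Given signals $d_1,\dots,d_k$, define
\begin{equation}\label{virtual}
 \alpha_r=-g_r\Pi_rd_r,\qquad z_r=J^{L_r}(d_r-\Pi_rd_r),\qquad z_{k+1}=0,
\end{equation}
and consider the equations
\begin{equation}\label{fixed}
 d_r=(1-\psi_rg_r)\Pi_rd_r+\psi_rz_{r+1}-\alpha_{r-1}^{(L_r)},
 \qquad r=1,\dots,k.
\end{equation}
They say that $z_r^{(L_r)}+\alpha_{r-1}^{(L_r)}=\psi_r(\alpha_r+z_{r+1})$. So
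if they hold, $y_r=\alpha_{r-1}+z_r$ solves \eqref{blocks} with $u=\alpha_k$,
and it has the prescribed initial state.

In the supremum norm, \eqref{Pbound}--\eqref{gbound} give
\begin{equation}\label{three}
 \|(1-\psi_rg_r)\Pi_rd_r\|\leq(1-\gamma)\|d_r\|,\quad
 \|z_r\|\leq a_r\|d_r\|,\quad
 \|\alpha_{r-1}^{(L_r)}\|\leq b_r\|d_{r-1}\|,
\end{equation}
where $a_r=(16H_r/L_r)^{L_r}$, $b_r=(20BL_r/\tau_{r-1})^{L_r}$, and $\|d_0\|$
stands for $1$. For small $\epsilon$ we have
$a_rb_r=(320B\epsilon)^{L_r}\leq\gamma^2/(16B)$. Let
$W_r=\prod_{j\leq r}(4b_j/\gamma)$, and use the norm $\max_r\|d_r\|/W_r$. The
right side of \eqref{fixed} is affine in $(d_1,\dots,d_k)$. Its linear part has
norm at most $(1-\gamma)+\gamma/4+\gamma/4$, and its constant part has norm at
most $\gamma/4$. Hence \eqref{fixed} has a unique bounded solution, and
$\|d_r\|\leq W_r$.

The successive approximations depend causally on $v$, so the solution does too.
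All states are uniformly bounded, because the kernels have compact support. For
$t\geq1$ we have $|x_1|=|z_1|\leq a_1W_1<\frac12$. The controller is therefore
admissible, and
\[
 \|u\|_\infty\leq2B\,2^{L_k}W_k
 =2B\,2^{L_k}\Big(\frac4\gamma\Big)^k
 \prod_{r=1}^k\Big(\frac{20BL_r}{\epsilon^{2r-2}T_r}\Big)^{L_r}.
\]
This is the upper bound.

\step{Step 4: An inductive claim}
Fix any admissible causal controller. Let
$\mathcal Fw(t)=\frac12\int_0^\infty e^{-t'/2}w(t-t')\,dt'$, which inverts
$1+2\frac d{dt}$. We use only the schedules $v=\mathcal F^sw$ with
$w:\mathbb R\to\Delta$ measurable. They belong to $\mathcal V_s$, since
$\mathcal F$ is an average and $\frac d{dt}\mathcal F=(1-\mathcal F)/2$. With
suprema over these schedules and over $t\geq0$, define the finite numbers
\[
 N_r=\sup\|y_r\|_\infty,\qquad
 A_r(h)=\sup\frac1h\int_t^{t+h}|y_r|\ \leq N_r,\qquad r=1,\dots,k+1.
\]
We will choose a large integer $Q$, then a small $\eta\leq\frac14$, and then a
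large $K\geq1$. Let $t_r=K^{r-1}T_r$ for $r\geq1$. We claim that
\begin{equation}\label{claim}
 A_{r+1}(t_r)\geq\Big(\frac{\eta L_r}{6Bt_r}\Big)^{L_r}N_r,
 \qquad r=1,\dots,k.
\end{equation}
Since $N_1\geq1$ and $y_{k+1}=u$, multiplying these inequalities gives the
lower bound.

If \eqref{claim} fails at an index $r$, then on every interval $[t_0,t_0+t_r]$
the distance from $y_r$ to its Taylor polynomial of degree $L_r-1$ at $t_0$ is
at most
\begin{equation}\label{taylor}
 B\,t_r^{L_r}A_{r+1}(t_r)/(L_r-1)!\leq\eta^{L_r}N_r.
\end{equation}
Here we used $L^L/(L-1)!\leq6^L$. For $r=1$ this gives $|y_1-1|\leq N_1/4$ on
$[0,1]$. With \eqref{spec} it follows that $N_1\leq4/3$. Then
$y_1(1)\geq2/3$, contrary to \eqref{spec}. So the claim holds for $r=1$.

Now suppose that the claim holds up to some $r<k$, so that $N_r>0$, and that it
fails at $r+1$. Write
\[
 \ell=L_r,\quad m=L_{r+1},\quad\lambda=\lambda_r,\quad y=y_{r+1},\quad
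 N=N_{r+1},\quad\tau=t_{r+1}=Kt_r(\lambda/\ell)^2.
\]
We will show, with $C_0$ independent of $K$, that
\begin{equation}\label{goal}
 A_{r+1}(t_r)\leq(1+K)\Big(\frac{C_0\ell}{Kt_r}\Big)^\ell N_r.
\end{equation}
As $\ell\geq2$, we have $1+K\leq(2K)^{\ell/2}$. Thus \eqref{goal} contradicts
\eqref{claim} at $r$ once $C_0\sqrt{2/K}<\eta/(6B)$, and the induction is
complete.

We use two consequences of \eqref{taylor} at the index $r+1$. First, two
schedules that agree up to $t_0$ produce the same state at $t_0$, and hence the
same Taylor polynomial $p$ of $y$. Their trajectories satisfy
\begin{equation}\label{dead}
 |\tilde y-y|\leq2\eta^mN\qquad\text{on }[t_0,t_0+\tau].
\end{equation}
Second, $|p|\leq2N$ on this interval. Markov's inequality \cite{BE} states that
a polynomial of degree $D$, bounded by one on an interval of length $H$, has
derivative at most $2D^2/H$ in absolute value there. Hence
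$|p'|\leq4m^2N/\tau$, and
\begin{equation}\label{plateau}
 |y(t_0)|\geq\tfrac34N\quad\Longrightarrow\quad
 |y|\geq\tfrac14N\ \text{ on }[t_0,t_0+\tau/(16m^2)].
\end{equation}

\step{Step 5: Test polynomials and perturbed schedules}
A polynomial of degree $D$ bounded by one on $[-1,1]$ is bounded by
$(2|\zeta|+1)^D$ at every complex $\zeta$; this follows from Bernstein's growth
estimate \cite{BE}. So if $\varphi$ has degree at most $D$ and $|\varphi|\leq1$
on $[0,1]$, Cauchy's estimate on unit discs gives
$|\varphi^{(\ell)}|\leq\ell!\,7^D$ on $[0,1]$. Suppose that the derivatives of
orders $0,\dots,\ell-1$ vanish for $\varphi$ at $1$, and also either for
$\varphi$ at $0$ or for a function $f$ at $t_0$. Integration by parts gives
\begin{equation}\label{test}
 \Big|\int_0^Hf^{(\ell)}(t_0+t)\,\varphi(t/H)\,dt\Big|
 \leq H\,7^D(\ell/H)^\ell\,\|f\|_\infty.
\end{equation}

Let $v^+$ and $v^-$ be vertices of $\Delta$ at which $\psi_r$ is largest and
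smallest, and let $\sigma\geq1/B$ be the difference of the two values. Given a
schedule and a time $t_0$, replace $w$ after $t_0$ by $(v^++v^-)/2$. We call
the result the \emph{centered} schedule, and from now on $v$ denotes it. Let
$\beta\in W^{s,\infty}(\mathbb R)$ be supported in $[t_0,t_0+h]$, with
\begin{equation}\label{allowed}
 |(1+2\tfrac d{dt})^s\beta|\leq\tfrac12.
\end{equation}
Then $\tilde v=v+\beta(v^+-v^-)$ is also one of our schedules, and it agrees
with $v$ up to $t_0$. The function $f=\tilde y_r-y_r$ vanishes at $t_0$ with
its first $\ell-1$ derivatives, is bounded by $2N_r$, and satisfies
\begin{equation}\label{split}
 f^{(\ell)}=\sigma\beta y+\tilde\psi_r(\tilde y-y).
\end{equation}
For this $f$ we use \eqref{test} with $H=Kt_r/Q=\tau\ell^2/(Q\lambda^2)$ and
\[
 \varphi(\xi)=(1-\xi)^\ell F(\xi)^{2\lceil\lambda\rceil},\qquad
 F(\xi)=\frac{1-\mathsf C_\nu(1-2\xi)}{2\nu^2\xi},\qquad
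 \nu=\lceil\ell/\lambda\rceil.
\]
Here $F(\sin^2\vartheta)=(\sin\nu\vartheta)^2/(\nu\sin\vartheta)^2$ is the
normalized Fej\'er kernel. It has degree $\nu-1$, with $F(0)=1$ and
$0\leq F\leq\min\{1,1/(\nu^2\xi)\}$ on $[0,1]$. Thus $\varphi$ has degree at
most $5\ell$ and $0\leq\varphi\leq1$ on $[0,1]$. Markov's inequality and the
bound on $F$ give
\begin{equation}\label{needle}
 \varphi(t/H)\geq\tfrac12\quad\Big(0\leq t\leq\frac H{100\ell^2}\Big),\qquad
 \varphi(t/H)\leq\Big(\frac\tau{Qt}\Big)^{2\lambda}\quad(\tau\leq t\leq H).
\end{equation}
Let $I_1$ and $I_2$ be the contributions of the two terms in \eqref{split} to
the integral in \eqref{test}. We have shown that
\begin{equation}\label{balance}
 I_1-|I_2|\leq2H\Big(\frac{7^5Q\ell}{Kt_r}\Big)^\ell N_r.
\end{equation}

\step{Step 6: Proof of \eqref{goal}}
There are three cases.

\step{Case $s=0$}
Here $\lambda=1$. Take $h=H/(100\ell^2)=\tau/(100Q)$ and $A=A_{r+1}(h)$. By
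\eqref{plateau}, $N\leq64m^2A$. Choose a schedule and $t_0$ with
$\int_{t_0}^{t_0+h}|y|\geq\frac34hA$. Note that $m^2\eta^m\leq4\eta$. So for
small $\eta$, \eqref{dead} shows that this integral is still at least
$\frac12hA$ after centering. Take $\beta=\frac12\operatorname{sgn}y$ on
$[t_0,t_0+h]$. Then $I_1\geq hA/(8B)$.

To estimate $I_2$, use \eqref{dead} for $t\leq\tau$, and use \eqref{needle} on
each later interval of length $h$. This gives
\[
 |I_2|\leq2B\eta^mN\tau+2BhA\sum_{j\geq100Q}\Big(\frac{100}j\Big)^2
 \leq BhA\Big(51200\,Q\eta+\frac{400}Q\Big).
\]
For $Q$ large and then $\eta$ small, $|I_2|\leq hA/(16B)$. Since
$H/h=100\ell^2$, \eqref{balance} yields $A\leq(C_0\ell/(Kt_r))^\ell N_r$.
Covering an interval of length $t_r$ by intervals of length $h$ gives
$A_{r+1}(t_r)\leq(1+h/t_r)A\leq(1+K)A$, and \eqref{goal} follows.

\step{Case $s\geq1$ and $\lambda<\ell$}
Now $\lambda=1+s\log(e\ell/T_r)$, so that $s\leq\lambda$ and
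$\ell\leq(\ell/T_r)^s\leq e^\lambda$. Choose a schedule and $t_0$ with
$|y(t_0)|\geq\frac34N$, and center it. Take $h=H/(100\Gamma^2\ell^4)$. Then
$h\leq H/(100\ell^2)$, and $h\leq\tau/(16m^2)$ by \eqref{comp}. Put
\[
 \beta(t_0+h\xi)=\tfrac12\operatorname{sgn}y(t_0)\,(1+4s/h)^{-s}
 \big(\xi(1-\xi)\big)^s,\qquad0\leq\xi\leq1.
\]
The $j$th derivative of $(\xi(1-\xi))^s$ is bounded by $(2s)^j$ on $[0,1]$, so
\eqref{allowed} holds. The integral of this polynomial over $[0,1]$ is
$s!^2/(2s+1)!\geq12^{-s}$. Since $Kt_r\geq T_r$, we have
$1+4s/h\leq401Q\Gamma^2\ell^5/T_r$. By \eqref{plateau} and \eqref{needle},
\[
 I_1\geq\frac{Nh}{16B}\,12^{-s}(1+4s/h)^{-s}\geq NH(C_1Q)^{-\lambda},
\]
where $C_1\geq1$ does not depend on $Q$, $\eta$ or $K$. On the other hand,
\eqref{dead} and \eqref{needle} give $|I_2|\leq2BNH(\eta^m+Q^{-2\lambda})$, and
$m\geq\lambda/\Gamma$. If $Q\geq8BC_1$ and $\eta\leq Q^{-2\Gamma}$, then
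$|I_2|\leq\frac12NH(C_1Q)^{-\lambda}$. As $\lambda<\ell$, \eqref{balance}
yields $N\leq(C_0\ell/(Kt_r))^\ell N_r$, which implies \eqref{goal}.

\step{Case $s\geq1$ and $\lambda=\ell$}
Here $\tau=Kt_r$, and no perturbation is needed. Choose a schedule and $t_0$
with $|y(t_0)|\geq\frac34N$, and let $\bar p(\xi)=p(t_0+\tau\xi)$. By the
growth estimate, $\mu=\max_{[1/3,2/3]}|\bar p|\geq\frac34\,7^{-m}N$. By
Markov's inequality, $|\bar p|\geq\mu/2$ on a subinterval of $[1/3,2/3]$ of
length $1/(12m^2)$. Apply \eqref{test} with $f=y_r$, $H=\tau$ and
$\varphi=(\xi(1-\xi))^\ell\bar p/(2N)$. Using $|y-p|\leq\eta^mN$,
$\psi_r\geq1/B$ and $\ell\leq\Gamma m$, we obtain
\[
 C_2^{-m}N-B\eta^mN\leq\int_0^1(\psi_ry)(t_0+\tau\xi)\,\varphi(\xi)\,d\xi
 \leq7^{2\ell+m}(\ell/\tau)^\ell N_r,
\]
where $C_2\geq1$ does not depend on $\eta$ or $K$. Take $\eta\leq1/(2BC_2)$.
Since $m\leq\Gamma\ell$, we again have $N\leq(C_0\ell/(Kt_r))^\ell N_r$. This
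proves \eqref{goal} and the theorem.
\end{proof}

\begin{remark}\label{direct}
For $s=0$ the controller of Step 3 needs neither the schedule nor the values of
the gains $\psi_r$. Indeed, $\alpha_r=-\hat d_r/B$, where $\hat d_r=P_r*d_r$ is
generated from the state by
\[
 \hat d_r=P_r*\hat d_r+\dot P_r*(y_r-\alpha_{r-1})^{(L_r-1)}.
\]
Its estimates hold for arbitrary measurable $\psi_r(t)\in[B^{-1},B]$. They
therefore also hold when the gains in \eqref{blocks} are unknown nonlinear
functions of the state with this range, as in \cite{OP}. For the plants of
Theorem \ref{main} with $s=0$, knowing the scheduled gains and measuring the
schedule can save at most a factor exponential in $\bar n$.
\end{remark}

\begin{remark}
Theorem \ref{main} is informative when the blocks are long. If $s=0$ and
$\min_rL_r\to\infty$, it gives $\log U_0=(1+o(1))\log U_0^*$ for any number of
blocks. If the block lengths are bounded, the product in \eqref{law} is
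absorbed by $C^{\bar n}$. We do not treat drift terms, adjacent scheduled
gains, or blocks that violate \eqref{comp} when $s\geq1$.
\end{remark}

\subsection{Control with Preview}

Any input that achieves \eqref{spec} for \eqref{blocks} satisfies
$\frac12\leq B^k\|u\|_\infty/n!$, whatever is known about the schedule. This
accounts for the factor $n^n$ in \eqref{law}. We now show that the remaining
product is due to causality.

\begin{theorem}\label{preview}
Consider system \eqref{plant} under \eqref{ass}. For every measurable schedule
known in advance on $[0,1]$, there is an input with $x(1)=0$ and
$\|u\|_\infty\leq C^{\bar n}n^n$, where $C$ depends only on $B$.
\end{theorem}

\begin{proof}
We repeat Step 3 with orthogonal projections in place of the filters. Let
$\chi=t(1-t)$ and $\mathcal H_a=L^2([0,1],\chi^{-a}dt)$. Let $E_j$ be the
orthonormal Legendre polynomials on $[0,1]$. Rodrigues' formula \cite{Sz} gives
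\[
 J^aE_j=(-1)^a\frac{(j-a)!}{(j+a)!}\,\chi^aE_j^{(a)},\qquad j\geq a.
\]
For fixed $a$ these functions, which we call modes, form an orthogonal basis of
$\mathcal H_a$, with squared norms $(j-a)!/(j+a)!$. For $1\leq a\leq n$,
differentiation from $\mathcal H_a$ to $\mathcal H_{a-1}$ therefore multiplies
the norm of mode $j$ by $\sqrt{(j+a)(j-a+1)}$. This number is at most $j+1$,
and it is at least $j/2$ when $j\geq2n$.

Let $K\geq2$ be an integer and $D_r=K^rn$. Seek $d_r$ in $\mathcal H_{n-i_r}$,
let $\Pi_r$ project this space onto the modes $j<D_r$, and take $g_r=1/B$. Let
$\alpha_0=1-cJ\chi^{n-1}$, with $c\leq12^{n-1}$ chosen so that $\alpha_0(1)=0$.
Then $\dot\alpha_0$ is a multiple of mode $n-1$ of $\mathcal H_{n-1}$, of norm
$\sqrt c\leq4^n$.

Define $\alpha_r$ and $z_r$ by \eqref{virtual}, and measure $z_r$ in
$\mathcal H_{n-i_{r-1}}$. Then \eqref{three} holds with $a_r=(2/D_r)^{L_r}$ and
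$b_r=D_{r-1}^{L_r}$, where $\|d_0\|$ now stands for $4^n$. For large $K$ we
have $a_rb_r=(2/K)^{L_r}\leq\gamma^2/(16B)$. As before, \eqref{fixed} has a
solution with $\|d_r\|\leq4^nW_r$, and $y_r=\alpha_{r-1}+z_r$ solves
\eqref{blocks}.

For $1\leq r<k$, the polynomial $\alpha_r$ is divisible by $\chi^{n-i_r}$. Its
derivatives of order less than $L_{r+1}$ therefore vanish at $0$ and $1$. For
every $r$, the function $d_r-\Pi_rd_r$ is an $L^2$ limit of combinations of
modes $j\geq2n$. Hence the derivatives of $z_r$ of order less than $L_r$ vanish
at $0$ and $1$ as well. It follows that $x(0)=[1,0,\dots,0]^\top$ and $x(1)=0$.

Finally, $u=\alpha_k$ is a polynomial of degree less than $D_k$, and
$|E_j|\leq\sqrt{2j+1}$. Thus
$\|u\|_\infty\leq D_k\|u\|_{L^2}\leq D_k4^nW_k\leq C^{\bar n}n^n$. We set $u=0$
after time one.
\end{proof}

\subsection{Performance Analysis: Gain Location and Schedule Smoothness}

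We now read off from Theorem \ref{main} which differences between the pieces
are expensive. We write $a\asymp b$ when $a/b$ lies between two positive
constants independent of $n$ and $s$. Without scheduled gains,
$U_s^{1/n}\asymp n$.

First let $s=0$, with a single scheduled gain at a position $2\leq i\leq n-2$.
Uniformly in $i$,
\begin{equation}\label{single}
 U_0^{1/n}\asymp n\,i^{\,2(1-i/n)}.
\end{equation}
A gain at a bounded distance from either end of the chain costs only an
exponential factor. A gain in the middle gives $U_0^{1/n}\asymp n^2$. For
$i\geq\sqrt n$ we have $i^{1-i/n}\leq i\,e^{-i\log n/(2n)}\leq n/\log n$. This
order is attained at $i=\lceil n/\log n\rceil$, and positions below $\sqrt n$
give a smaller order. Hence
\[
 \max_iU_0^{1/n}\asymp n^3/\log^2n.
\]
If instead $k-1$ scheduled gains cut the chain into equal blocks, then
$U_0^{1/(kn)}\asymp n/k$, uniformly in $k$.

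Next fix $\theta>0$, and suppose that $k\geq2$ and that every block has length
at least $\theta n$. Then $k\leq1/\theta$ and $n^{-2k}\leq T_r\leq1$, so that
$\lambda_r\asymp\min\{n,1+s\log n\}$. Uniformly in $s\geq0$,
\begin{equation}\label{smooth}
 U_s^{1/n}\asymp n\Big(1+\frac n{1+s\log n}\Big)^{2\sum_{r<k}(1-i_r/n)}.
\end{equation}
The exponent is at least $2\theta$. Consequently $U_s^{1/n}=O(n)$ if and only
if $s$ is at least of order $n/\log n$. A fixed number of bounded derivatives
does not change the leading term of $\log U_s$. For example, one gain in the
middle of the chain and $s=\lfloor n^a\rfloor$, with $0\leq a\leq1$, give
$U_s=n^{(2-a+o(1))n}$.

This shows what the hypothesis of $n-1$ bounded derivatives in \cite{OP} is
worth for these plants. By Remark \ref{direct}, regulation is possible with no
derivatives at all. But to keep the effort within an exponential factor of that
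of a single piece, the number $n-1$ can be reduced by a logarithmic factor and
no further.

\section{Conclusions}

We have estimated from both sides the least control amplitude for a set point
change in interpolated integrator chains satisfying \eqref{ass} and, for smooth
schedules, \eqref{comp}. Up to $C^{\bar n}$, each scheduled gain contributes an
explicit factor, set by the positions of the gains and the smoothness of the
schedule. The lower bound holds for all deterministic causal controllers, even
when the pieces are known. It is attained by backstepping through whole blocks
with extrapolating filters, and the factors disappear when the schedule is
known in advance. Whether the same law holds for pieces with a common nonzero
drift remains open.

\end{document}
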